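# Dimension-Free Robust Inference beyond Variance Decay: Polynomial Entropy Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous inference on $p$ heavy-tailed means is known to be possible, with bounds that do not involve $p$, when the coordinate-wise variances decay polynomially. We identify the principle behind this fact. Let $d(j,k)$ be the standard deviation of the difference of two coordinates. When standardized differences have bounded densities, we show that a bound on the covering numbers of $d$ permits dimension-free inference *if and only if it is polynomial*. The method needs no knowledge of $d$. From $O(\log n)$ hold-out observations, however large $p$ is, it reduces the problem to one with polynomially many coordinates. This yields the Gaussian estimation rate in the maximum norm under two moments, and a valid bootstrap under slightly more, with no variance decay, correlation restriction or envelope. Under the same assumptions, all of the usual coordinate-wise robust estimators can have arbitrarily large error.

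## 1 Introduction

Let $X_1,\dots,X_n\in\mathbb R^p$ be i.i.d. with mean $\mu$. Simultaneous confidence intervals for the entries of $\mu$ are commonly obtained by bootstrapping a max statistic $\sqrt n\|\hat\mu-\mu\|_\infty$. For light-tailed data and the sample mean, the theory that began with [3] now gives near $n^{-1/2}$ rates for arbitrary covariance matrices [6, 14]. For heavy-tailed data, the sample mean is replaced with a robust estimator in each coordinate [8, 11, 15, 18]. These results require $\log p$ to be smaller than a power of $n$, unless further structure is present.

Liu and Lopes [12], building on [13], found a setting in which $p$ can be arbitrary. Their main assumption is that the sorted variances decay like $j^{-2\beta}$ for some $\beta>0$. They also impose $L^{4+\delta}$-$L^2$ moment equivalence, bounded marginal densities, and a condition on correlations. Variance decay, however, excludes the most familiar problems of unbounded dimension, such as a curve observed on a fine grid or the supremum of an empirical process. There the coordinates have comparable variances, and the simplifying structure is that many of them are close to one another. This raises two questions. Which structure makes dimension-free inference possible for heavy-tailed data? And must the statistician know that structure in advance?

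Existing results for processes leave both questions open. Gaussian approximations for suprema use an integrable envelope [4] or VC-type conditions [18]. The bounds of Lugosi and Mendelson [16] contain a Rademacher average, which can be unbounded in $p$ even when the Gaussian limit is well behaved. Mendelson and Zinn [17] and Bartl and Mendelson [2] avoid this term by robustifying the links of a chain. Their constructions, however, are given the $L^2$ distances, either exactly or up to a constant factor. When $p$ is much larger than $e^n$, the natural estimates of these distances fail: some unrelated coordinates look identical in the sample, and some nearly identical ones look unrelated.

In this paper, we answer both questions in terms of the pseudometric
$$d(j,k)=\sqrt{\operatorname{var}(X_{1j}-X_{1k})}.$$
Our main result, Theorem 1, shows that the distances can be learned after all. If $d$ has polynomial covering numbers and standardized differences have bounded densities, then a small hold-out set suffices to find polynomially many coordinates that represent all the others. The same hold-out set gives accurate estimates of the difference in mean between each coordinate and its representative. Procedures designed for polynomial dimension can therefore be used in any dimension. We obtain the Gaussian estimation rate without a distance oracle (Theorem 2), and Gaussian and bootstrap approximations (Theorem 3).

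Theorem 4 gives the converse. Under any super-polynomial entropy bound, the minimax error is infinite at every sample size. In particular, the polynomial decay in [12] cannot be weakened. The theorem also shows that the density condition cannot be replaced with moment equivalence, and that information must be shared across coordinates. Under our assumptions, there can be a coordinate for which *all $n$ observations* lie far above the mean.

The method denoises the hold-out observations by averaging over neighboring coordinates, from fine scales to coarse ones. The neighborhoods are estimated from the same observations, through an unbounded number of scales, and so they could systematically favor outliers. The central step of the proof rules this out. It shows that each data-dependent average is dominated, up to a small power of the scale, by a non-random one.

**Notation.** We adjoin a coordinate $X_{i0}=\mu_0=0$ and put $I=\{0,\dots,p\}$. Thus $d(0,j)$ is the standard deviation $\sigma_j$, and we write $\sigma=\max_j\sigma_j$. The least number of closed $d$-balls of radius $\epsilon$, centered in $I$, that cover $I$ is $N(\epsilon)$. The vector $G$ is centered Gaussian with the covariance matrix of $X_1$. Medians of vectors are taken coordinate-wise, and $\varphi_\tau(x)=\operatorname{sgn}(x)(|x|\wedge\tau)$. For random variables $Y$ and $Z$, let
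$$\rho_\epsilon(Y,Z)=\sup_{x}\max\big\{\mathbf P(Y\le x)-\mathbf P(Z\le x+\epsilon),\ \mathbf P(Z\le x)-\mathbf P(Y\le x+\epsilon)\big\},$$
so that $\rho_0$ is the Kolmogorov metric. We write $\rho_\epsilon(Y|X,Z)$ when the law of $Y$ is conditional on all of the data.

## 2 Method

The method uses a resolution $\eta\in(0,1)$, an integer $b$, and an odd integer $m$. Let $U_1,\dots,U_m,U_1',\dots,U_m'$ be hold-out observations, and put $V_s=U_s-U_s'$. Define scales and tolerances
$$r_\ell=\eta^{2^\ell},\qquad \lambda_\ell=r_\ell^{-1/(24b)},\qquad \ell=0,1,2,\dots$$
Let $L$ be the first level at which $r_L^{1/2}$ is smaller than every positive value of $\operatorname{med}_s|V_{sj}-V_{sk}|$, $j,k\in I$.

We construct stochastic matrices $W_\ell$ indexed by $I\times I$, together with distance estimates
$$\hat d_\ell(j,k)=\operatorname{med}_s\big|(W_{\ell+3}V_s)_j-(W_{\ell+3}V_s)_k\big|. \tag{1}$$
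For $\ell\ge L$, the matrix $W_\ell$ is the identity. For $\ell=L-1,\dots,0$ and each $j\in I$, carry out the following steps with $r=r_\ell$ and $\lambda=\lambda_\ell$.

1. For $t=0,\dots,b$, put $R_t=r\lambda^{3t}$ and $\varrho_t=r^2\lambda^{-3t}$. Let $P_t(j)$ be a maximal subset of $\{k:\hat d_\ell(j,k)\le R_t\}$ whose distinct elements satisfy $\hat d_\ell>\varrho_t$. Maximal subsets are always chosen greedily in the order of the indices.
2. Choose $t\in\{0,\dots,b-1\}$ to minimize $|P_{t+1}(j)|/|P_t(j)|$.
3. Let the $j$th row of $W_\ell$ be the average of the rows of $W_{\ell+1}$ indexed by $P_t(j)$.

Step 2 selects a scale at which the neighborhood is insensitive to errors in the distances. Each level takes time polynomial in $p$, $m$ and $b$.

No smoothness of $\mu$ is assumed, so the effect of averaging on the means has to be undone. For this purpose, define
$$o=\sum_{\ell=0}^{L-1}\operatorname{med}_s\,(W_{\ell+1}-W_\ell)U_s,\qquad \hat\Delta(j,k)=o_j-o_k+\operatorname{med}_s\big[(W_0U_s)_j-(W_0U_s)_k\big].$$
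Next, let $\hat S$ be a maximal subset of $I$ whose distinct elements satisfy $\hat d_0>\eta$. It contains $0$. For each $j$, choose $\hat\pi(j)\in\hat S$ with $\hat d_0(j,\hat\pi(j))\le\eta$, taking $\hat\pi(j)=j$ if $j\in\hat S$. Any estimator $(\hat\mu_k)_{k\in\hat S}$ computed from $X_1,\dots,X_n$ is extended to all coordinates by
$$\hat\mu_j=\hat\mu_{\hat\pi(j)}+\hat\Delta(j,\hat\pi(j)). \tag{2}$$

For the bootstrap, we use truncated means on $\hat S$, as in [12, 15]. Given $\tau>0$ and $k\in\hat S$, let $\varphi_{ik}=\varphi_\tau(X_{ik}-\hat\Delta(k,0))$, let $\bar\varphi_k$ be the average over $i$, and set $\hat\mu_k=\hat\Delta(k,0)+\bar\varphi_k$. With independent $N(0,1)$ multipliers $\xi_i$, the max statistic and its bootstrap version are
$$\mathcal M_n=\sqrt n\max_{1\le j\le p}|\hat\mu_j-\mu_j|,\qquad \mathcal M_n^*=\max_{k\in\hat S}\Big|\frac1{\sqrt n}\sum_{i=1}^n\xi_i(\varphi_{ik}-\bar\varphi_k)\Big|.$$
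The *default tuning* is $\eta=n^{-8}$ and $b=\lceil\sqrt{\log n}\,\rceil$, with $m$ the least odd integer exceeding $256b^2$.

## 3 Theory

The dimension $p$ is an arbitrary positive integer, and no constant below depends on it.

**Assumption 1.** *The observations are i.i.d. with finite variances, and there are constants $A,D,K\ge1$ such that:*

*(i) $N(\epsilon)\le(A/\epsilon)^D$ for all $0<\epsilon\le A$.*

*(ii) Whenever $j,k\in I$ and $d(j,k)>0$, the variable $(X_{1j}-X_{1k})/d(j,k)$ has a Lebesgue density bounded by $K$.*

**Remarks.** The assumption places no restriction on $\mu$ or on the order of the coordinates. Condition (ii) strengthens the density condition in [12], which concerns only $k=0$.

**Examples of polynomial entropy.** If the sorted standard deviations satisfy $\sigma_{(j)}\le Cj^{-\beta}$, then $N(\epsilon)\le1+(C/\epsilon)^{1/\beta}$. So (i) holds with $D=1\vee\beta^{-1}$ for all correlation matrices. If the coordinates are values of a random field on $[0,1]^k$ that is Hölder continuous in mean square with exponent $\gamma\le 1$, then (i) holds with $D=k/\gamma$, uniformly over all grids. The sample paths need not be bounded. If $X_{1j}=f_j(Z)$ for a class of functions, then (i) involves only the covering numbers under the true law of $Z$.

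**Examples of bounded densities.** Suppose the coordinates are linear combinations of independent variables whose standardized densities are bounded by $K_0$. Then (ii) holds with $K=\sqrt2K_0$ by Lemma 8. It also holds if $X_1=\mu+RG$, where $R>0$ is independent of $G$, with $\mathbf ER^2=1$ and $\mathbf E(1/R)\le K$. This includes $t$-processes with finite variance.

The following theorem is the main result.

**Theorem 1.** *Suppose that Assumption 1 holds, and that*
$$b\ge32D,\qquad m\ge256b^2,\qquad \eta\le A^{-1}\wedge(100K)^{-48b}. \tag{3}$$
*Then, with probability at least $1-3\eta^{m/(200b)}$, the following bounds hold for all $j,k\in I$:*
$$|\hat S|\le\eta^{-3D},\qquad d(j,\hat\pi(j))\le\eta^{1/2},\qquad |\hat\Delta(j,k)-(\mu_j-\mu_k)|\le\lambda_0\,d(j,k)+\eta^{1/4}.$$
*On this event, every estimator extended by (2) satisfies*
$$\max_{j\in I}\big|(\hat\mu_j-\mu_j)-(\hat\mu_{\hat\pi(j)}-\mu_{\hat\pi(j)})\big|\le2\eta^{1/4}. \tag{4}$$

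**Remarks.** The default tuning satisfies (3) once $n$ exceeds a constant depending on $(A,D,K)$, so these parameters need not be known. It reduces the problem to at most $n^{24D}$ coordinates, at an error of $2n^{-2}$. If $D$ is known, then $O(D^2)$ hold-out observations suffice at every small enough resolution. Two ideas in the proof have classical precedents. Choosing a scale of slow growth is the region-growing device of [9], and controlling a process through averages over shrinking balls goes back to [10].

**Theorem 2.** *There is an absolute constant $c$ with the following property. Suppose the conditions of Theorem 1 hold, $\delta\in(0,1/2)$, and $n\ge c\,(D\log(1/\eta)+\log(1/\delta))$. Then an estimator $\tilde\mu$ that depends only on the data and $(\delta,\eta,b)$ satisfies*
$$\|\tilde\mu-\mu\|_\infty\le cK^2\,\frac{\mathbf E\|G\|_\infty+\sigma\sqrt{\log(1/\delta)}}{\sqrt n}+2\eta^{1/4}$$
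*with probability at least $1-\delta-3\eta^{m/(200b)}$.*

The leading term has the order of the minimax error for Gaussian data with the same covariance matrix [7]. Only two moments are used here.

**Theorem 3.** *Suppose that Assumption 1 holds, and that $\max_j\|X_{1j}-\mu_j\|_{L^q}\le B$ for some $q\in(2,4]$. Use the default tuning with $\tau=n^{1/q}$, and put $a_n=n^{-1+2/q}$. Then there is a constant $c$, depending only on $(A,D,K,B,q)$, such that for $n\ge c$, with probability at least $1-c/n$,*
$$\rho_\epsilon(\mathcal M_n,\|G\|_\infty)\vee\rho_\epsilon(\mathcal M_n^*|X,\|G\|_\infty)\le\frac{c\,a_n\log^3n}{\epsilon^3}\quad\text{for all }\epsilon\in(0,1]. \tag{5}$$
*If also $\sigma\ge1/B$, then on the same event,*
$$\sup_x\big|\mathbf P(\mathcal M_n\le x)-\mathbf P(\mathcal M_n^*\le x|X)\big|\le c\,a_n^{1/4}\log^{3/2}n. \tag{6}$$

**Remarks.** Let $\hat Q$ be the conditional $(1-\alpha)$-quantile of $\mathcal M_n^*$, and let $\rho$ be the right side of (5). Then $\hat Q+\epsilon$ is at least the $(1-\alpha-\rho)$-quantile of $\|G\|_\infty$ on the stated event. Hence the intervals $\hat\mu_j\pm(\hat Q+2\epsilon)/\sqrt n$ have simultaneous coverage at least $1-\alpha-2\rho-c/n$. With four marginal moments and $\epsilon=n^{-\gamma}$, the undercoverage is $O(n^{-1/2+3\gamma}\log^3n)$.

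The exponent in (6) does not depend on $D$, but it is smaller than the near-parametric exponent obtained in the setting of [12]. It comes entirely from an elementary approximation on $\hat S$, which we have not tried to optimize.

To state the converse, call a law *$q$-regular* if $\|\langle v,X_1-\mu\rangle\|_{L^q}\le C_q\|\langle v,X_1-\mu\rangle\|_{L^2}$ for all $v$, where $C_q$ is a sufficiently large constant depending only on $q$. Call a family of laws *$\omega$-hard* if every estimator has $\|\hat\mu-\mu\|_\infty\ge\omega$ with probability at least $3/8$ under some member. Here $n$ counts all available observations.

**Theorem 4.** *Fix any $q\ge2$, $n\ge1$ and $\omega>0$.*

*(a) Let $u>0$ and $p\ge4(1+2\omega/u)^{(q+2)n}$. There is an $\omega$-hard family of $q$-regular laws that have independent coordinates, satisfy $\sigma\le u$, and satisfy Assumption 1(ii) with $K=3$.*

*(b) Let $D>q$. For some $p$, there is an $\omega$-hard family of $q$-regular laws that satisfy Assumption 1(i) with $A=1$.*

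*(c) Let $D>q+1$. For some $p$, there is a $q$-regular law with $\mu=0$ that satisfies Assumption 1 with $A=1$ and $K=3$, and for which $\mathbf P(\max_j\min_iX_{ij}\ge\omega)\ge3/4$.*

**Corollary 1.** *Fix $q>2$ and a non-increasing function $H:(0,\infty)\to[1,\infty)$ with $H(1)=1$. Consider all $q$-regular laws, in all dimensions, that satisfy $N\le H$ and Assumption 1(ii) with $K=3$. If $H(\epsilon)=O(\epsilon^{-D})$ as $\epsilon\to0$ for some $D$, then Theorems 1–3 apply uniformly over this class. Otherwise, the class contains an $\omega$-hard family for every $n$ and every $\omega$.*

**Remarks.** The entropy conditions of Gaussian process theory are thus not enough for heavy-tailed data. For example, $H(\epsilon)=\exp(\log^2(1/\epsilon))$ on $(0,1]$ keeps $\mathbf E\|G\|_\infty$ bounded, but falls under the second alternative. Likewise, suppose a non-increasing sequence $s_j$ is not $O(j^{-\beta})$ for any $\beta>0$. Then (a), with $u=s_p$, shows that the minimax error under $\sigma_{(j)}\le s_j$ is infinite. Part (a) is a standard mixture argument, and a closely related obstruction for $\log p\gtrsim n$ appears in [1].

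Part (b) shows that moment equivalence cannot replace condition (ii). Its threshold is exact up to the endpoint, because for $D<q$ the classical entropy criterion [20] shows that the sample mean already has error $O_{\mathbf P}(n^{-1/2})$.

Part (c) defeats every estimator that stays within the observed range of each coordinate. This includes trimmed and winsorized means, the median-of-means, and the Catoni and Hodges–Lehmann estimators.

Lastly, for fixed $q$, part (a) shows that order $D$ observations are necessary under Assumption 1. We do not know whether the order $D^2$ in Theorem 1 can be improved.

## Appendix A. Preliminaries

Appendix B proves Theorem 1, and Appendices C–E prove Theorems 2–4. Appendix F states background results.

**Frequently used facts.** Let $k$ be odd. If more than half of $k$ numbers lie in an interval, then so does their median. If $k$ independent events each have probability at most $\theta$, then
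$$\mathbf P(\text{more than half of the events occur})\le(4\theta)^{k/2}. \tag{7}$$
A set whose pairwise $d$-distances exceed $2\epsilon$ has at most $N(\epsilon)$ elements. Also, $\rho_{\epsilon+\epsilon'}(Y,Z)\le\rho_\epsilon(Y,Y')+\rho_{\epsilon'}(Y',Z)$, and $\rho_\epsilon(Y,Z)\le\mathbf P(|Y-Z|>\epsilon)$ under any coupling.

Convolution does not increase the maximum of a density. So, if $d(j,k)>0$, Assumption 1(ii) and Chebyshev's inequality give
$$\mathbf P\big(|V_{1j}-V_{1k}|\le u\,d(j,k)\big)\le2Ku,\qquad \mathbf P\big(|V_{1j}-V_{1k}|>u\,d(j,k)\big)\le2u^{-2}. \tag{8}$$

## Appendix B. Proof of Theorem 1

**Conventions.** When the level $\ell$ is fixed, we write $r=r_\ell$ and $\lambda=\lambda_\ell$. Condition (3) implies
$$\lambda\ge(100K)^2,\qquad \lambda^{3b}=r^{-1/8},\qquad \lambda\le r^{-1/768},\qquad N(r^a)\le r^{-(a+1)D}\ \ (a>0). \tag{9}$$
Let $d_{\min}$ be the least positive value of $d$, or $\infty$ if there is none. Put $\bar U_s=U_s-\mu$ and $\bar U_s'=U_s'-\mu$. Almost surely, these vectors lie in the linear space
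$$E=\{x\in\mathbb R^I:\ x_j=x_k\text{ whenever }d(j,k)=0\}.$$

**Non-random envelopes.** For $z\in I$ and $0\le t<b$, fix a maximal subset $Z_{\ell,t}(z)$ of the ball $\{y:d(y,z)\le2\lambda R_t\}$ whose pairwise distances exceed $\varrho_t/(2\lambda)$. The radius of this ball is at most $r\lambda^{3b}=r^{7/8}$. Set $h_\ell=0$ at the levels where $r_\ell^{7/8}<d_{\min}$, and define the remaining levels recursively by
$$h_\ell(z;x)=r^{-1/8}\sum_{t=0}^{b-1}\frac1{|Z_{\ell,t}(z)|}\sum_{y\in Z_{\ell,t}(z)}\big(|x_y-x_z|+h_{\ell+1}(y;x)\big). \tag{10}$$
For $x\in E$, this identity holds at all levels, since both sides vanish when $r^{7/8}<d_{\min}$. Each $h_\ell(z;\cdot)$ is a seminorm that does not depend on the data.

**The good event.** For each level, fix a minimal $r_\ell$-cover $\mathcal N_\ell$ of $I$, and points $z_\ell(j)\in\mathcal N_\ell$ with $d(j,z_\ell(j))\le r_\ell$. For $y,z\in\mathcal N_\ell\cup\mathcal N_{\ell+1}\cup\mathcal N_{\ell+3}$, call an index $s$ *good for $(\ell,y,z)$* if
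$$\tfrac2\lambda d(y,z)\le|V_{sy}-V_{sz}|\le\tfrac\lambda2d(y,z),\qquad |\bar U_{sy}-\bar U_{sz}|\le\lambda d(y,z),$$
and
$$h_{\ell'}(w;x)\le\lambda r_{\ell'}^{1/2}\quad\text{for }w\in\{y,z\},\ \ \ell'\in\{\ell,\ell+1,\ell+3\},\ \ x\in\{\bar U_s,\bar U_s'\}.$$
Let $\Omega$ be the event that $r_L<d_{\min}$, that all $\bar U_s,\bar U_s'$ lie in $E$, and that more than half of the indices are good for each such triple. Lemma 1 shows that $\Omega$ has the required probability. From now on we work on $\Omega$.

**The induction.** Consider the following two statements.

- $(\mathrm A_\ell)$: For all $x\in E$ and all $j,z$ with $d(j,z)\le r_\ell$, we have $|(W_\ell x)_j-x_z|\le h_\ell(z;x)$.
- $(\mathrm B_\ell)$: For all $j,k$ and all $u\ge r_\ell^3$, we have
$$\hat d_\ell(j,k)\le u\ \Rightarrow\ d(j,k)\le\lambda_\ell u,\qquad d(j,k)\le u/\lambda_\ell\ \Rightarrow\ \hat d_\ell(j,k)\le u.$$

If $\ell\ge L$, then $W_\ell$ is the identity and $r_\ell<d_{\min}$, so the left side in $(\mathrm A_\ell)$ is zero. Lemma 2 shows that $(\mathrm A_{\ell+3})$ implies $(\mathrm B_\ell)$. Lemma 3 shows that $(\mathrm A_{\ell+1})$ and $(\mathrm B_\ell)$ imply $(\mathrm A_\ell)$ for $\ell<L$. By downward induction, both statements hold at every level.

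**The representatives.** By $(\mathrm B_0)$, we have $d(j,\hat\pi(j))\le\lambda_0\eta\le\eta^{1/2}$. Distinct points of $\hat S$ are at distance more than $\eta/\lambda_0\ge2\eta^2$. Hence $|\hat S|\le N(\eta^2)\le\eta^{-3D}$.

**The means.** Fix $j$ and $\ell$, and let $y=z_\ell(j)$ and $z=z_{\ell+1}(j)$. If $s$ is good for $(\ell,y,z)$, then $(\mathrm A_\ell)$ and $(\mathrm A_{\ell+1})$ give
$$|((W_{\ell+1}-W_\ell)\bar U_s)_j|\le h_{\ell+1}(z;\bar U_s)+|\bar U_{sz}-\bar U_{sy}|+h_\ell(y;\bar U_s)\le4\lambda r^{1/2}\le4r^{1/3}.$$
Thus the $\ell$th term of $o$ is within $4r_\ell^{1/3}$ of $(W_{\ell+1}-W_\ell)\mu$ in each coordinate. Summing over $\ell$ gives
$$\|o-(\mu-W_0\mu)\|_\infty\le8\eta^{1/3}.$$
Similarly, if $s$ is good for $(0,z_0(j),z_0(k))$, then
$$|(W_0\bar U_s)_j-(W_0\bar U_s)_k|\le2\lambda_0\eta^{1/2}+\lambda_0(d(j,k)+2\eta)\le\lambda_0d(j,k)+4\eta^{1/3}.$$
So the error of $\hat\Delta(j,k)$ is at most $\lambda_0d(j,k)+20\eta^{1/3}$, and $20\eta^{1/3}\le\eta^{1/4}$. Taking $k=\hat\pi(j)$ and using $\lambda_0\eta^{1/2}\le\eta^{1/4}$ proves (4). ∎

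**Lemma 1.** *Under the conditions of Theorem 1, $\mathbf P(\Omega)\ge1-3\eta^{m/(200b)}$.*

*Proof.* We first show that $\|h_\ell(z;\bar U_1)\|_{L^2}\le r_\ell^{1/2}$ for all $\ell$ and $z$. This is trivial when $h_\ell=0$. If it holds at level $\ell+1$, then (10) gives
$$\|h_\ell(z;\bar U_1)\|_{L^2}\le b\,r^{-1/8}(r^{7/8}+r)\le2b\,r^{3/4}\le r^{1/2},$$
because $2b\le\lambda^{3b}=r^{-1/8}$.

By (8) and Chebyshev's inequality, a given $s$ fails to be good for a given triple with probability at most
$$4K/\lambda+(8+1+12)/\lambda^2\le25K/\lambda.$$
These failures are independent over $s$, since the envelopes are non-random. By (9), there are at most $(3r^{-16D})^2\le r^{-34D}$ pairs $(y,z)$ at level $\ell$. So (7) bounds the probability of failure at this level by
$$r^{-34D}(100K/\lambda)^{m/2}\le r^{-34D}\lambda^{-m/4}=r^{-34D+m/(96b)}\le r^{m/(192b)},$$
where the last step uses (3). The sum over all levels is at most $2\eta^{m/(192b)}$.

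It remains to check that $r_L<d_{\min}$. Suppose $d_{\min}<\infty$, and fix a pair $(j,k)$ that attains it. By (7) and (8),
$$0<\operatorname{med}_s|V_{sj}-V_{sk}|\le\eta^{-1/2}d_{\min}$$
except with probability $(8\eta)^{m/2}\le\eta^{m/4}$. When this holds, the definition of $L$ gives $r_L<(r_L/\eta)^{1/2}d_{\min}\le d_{\min}$. ∎

**Lemma 2.** *On $\Omega$, the statement $(\mathrm A_{\ell+3})$ implies $(\mathrm B_\ell)$.*

*Proof.* Let $y=z_{\ell+3}(j)$ and $z=z_{\ell+3}(k)$. Since $r_{\ell+3}=r^8$, we have $|d(y,z)-d(j,k)|\le2r^8$. If $s$ is good for $(\ell,y,z)$, then the $s$th term in (1) differs from $|V_{sy}-V_{sz}|$ by at most
$$h_{\ell+3}(y;V_s)+h_{\ell+3}(z;V_s)\le4\lambda r^4.$$
Here we used $V_s=\bar U_s-\bar U_s'$ and the seminorm property. Taking the median gives
$$\tfrac2\lambda d(j,k)-5\lambda r^4\le\hat d_\ell(j,k)\le\tfrac\lambda2d(j,k)+5\lambda r^4.$$
Since $5\lambda r^4\le r^3/2\le u/2$, both implications follow. ∎

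**Lemma 3.** *For $\ell<L$, the statements $(\mathrm A_{\ell+1})$ and $(\mathrm B_\ell)$ imply $(\mathrm A_\ell)$.*

*Proof.* Fix $j,z$ with $d(j,z)\le r$, and write $P_t=P_t(j)$ and $Z_t=Z_{\ell,t}(z)$. All of the thresholds $R_t$ and $\varrho_t$ are at least $r^3$. So $(\mathrm B_\ell)$ shows that $P_t$ lies within $d$-distance $\lambda R_t$ of $j$, and that its pairwise $d$-distances exceed $\varrho_t/\lambda$.

*Step 1: slow growth.* Since $\varrho_b/\lambda\ge2r^3$, we have $|P_b|\le N(r^3)\le r^{-4D}$. Also, every $P_t$ is non-empty. The product of the $b$ ratios $|P_{t+1}|/|P_t|$ is therefore at most $r^{-4D}$. For the value of $t$ selected by the method, which we now fix, it follows that
$$|P_{t+1}|\le r^{-4D/b}|P_t|\le r^{-1/8}|P_t|. \tag{11}$$

*Step 2: $P_t$ injects into $Z_t$.* Each $k\in P_t$ satisfies $d(k,z)\le\lambda R_t+r\le2\lambda R_t$. By the maximality of $Z_t$, there is a point $y(k)\in Z_t$ with
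$$d(k,y(k))\le\varrho_t/(2\lambda)\le r_{\ell+1}.$$
The map $k\mapsto y(k)$ is injective, because distinct points of $P_t$ are more than $\varrho_t/\lambda$ apart.

*Step 3: $Z_t$ injects into $P_{t+1}$.* Each $y\in Z_t$ satisfies $d(j,y)\le2\lambda R_t+r\le R_{t+1}/\lambda$. Hence $\hat d_\ell(j,y)\le R_{t+1}$. By the maximality of $P_{t+1}$, some $k\in P_{t+1}$ has $\hat d_\ell(y,k)\le\varrho_{t+1}$, and so
$$d(y,k)\le\lambda\varrho_{t+1}=\varrho_t/\lambda^2\le\varrho_t/(4\lambda).$$
Distinct points of $Z_t$ are more than $\varrho_t/(2\lambda)$ apart, so they cannot share the same $k$. Thus $|Z_t|\le|P_{t+1}|$, and (11) gives $1/|P_t|\le r^{-1/8}/|Z_t|$.

*Step 4: domination.* For $x\in E$, apply $(\mathrm A_{\ell+1})$ to each pair $(k,y(k))$. Steps 2 and 3 then yield
$$\begin{aligned}|(W_\ell x)_j-x_z|&\le\frac1{|P_t|}\sum_{k\in P_t}\big(h_{\ell+1}(y(k);x)+|x_{y(k)}-x_z|\big)\\&\le\frac{r^{-1/8}}{|Z_t|}\sum_{y\in Z_t}\big(h_{\ell+1}(y;x)+|x_y-x_z|\big).\end{aligned}$$
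The last expression is one of the non-negative terms in (10). ∎

## Appendix C. Gaussian estimation rate

*Proof of Theorem 2.* Condition on a hold-out set for which the conclusions of Theorem 1 hold, and write $S=\hat S$. By (4), it is enough to estimate $(\mu_j)_{j\in S}$. We estimate the distances on $S$, and then use the chaining construction of [2]. Below, $c$ denotes absolute constants.

From the first half of the sample, form an odd number $m_1\ge n/4-2$ of independent differences. Let $\tilde d(j,k)$ be the median of their absolute increments between coordinates $j$ and $k$. Put $\kappa=16e^2K$. By (7) and (8), the bounds $d/\kappa\le\tilde d\le\kappa d$ hold on $S\times S$, except with probability $|S|^2e^{-m_1}\le\delta/2$. Condition on this event. The shortest-path pseudometric $\bar d$ generated by $\tilde d$ on $S$ satisfies the same bounds.

Choose sets $S_i\subset S$ with $|S_0|=1$ and $|S_i|\le2^{2^i}$ to minimize
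$$\Gamma=\max_{j\in S}\sum_{i\ge0}2^{i/2}\bar d(j,S_i).$$
Lemma 6 gives $\Gamma\le c\kappa\,\mathbf E\|G\|_\infty$. Let $i_0$ be the least integer with $2^{i_0}\ge\log_2(2/\delta)$, and let $i_1\ge i_0$ be the least with $2^{2^{i_1}}\ge|S|$. We may take $S_{i_1}=S$. For $i_0\le i\le i_1$, let $\theta_i(j)$ be a $\bar d$-nearest point to $j$ in $S_i$, with $\theta_{i_1}(j)=j$. Also put $\theta_{i_0-1}(j)=0$.

Using the second half of the sample, estimate each difference $\mu_{\theta_i(j)}-\mu_{\theta_{i-1}(j)}$ by a median-of-means with $k_i=2^{i+2}+1$ blocks of size $\lfloor n/(2k_i)\rfloor$. The condition on $n$ ensures that this size is at least $n/(4k_i)$. By Chebyshev's inequality and (7), the error exceeds
$$8\,d(\theta_i(j),\theta_{i-1}(j))\sqrt{k_i/n}$$
with probability at most $2^{-k_i}$. There are at most $2^{2^{i+1}}$ distinct differences at level $i$. So all of these bounds hold except with probability $\sum_{i\ge i_0}2^{-2^{i+1}}\le\delta/2$.

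Let $\tilde\mu_j$ be the sum of the estimates over $i_0\le i\le i_1$. The first link has length at most $\sigma$, and each later link has length at most $\kappa(\bar d(j,S_i)+\bar d(j,S_{i-1}))$. Therefore
$$\max_{j\in S}|\tilde\mu_j-\mu_j|\le c\,(2^{i_0/2}\sigma+\kappa\Gamma)/\sqrt n,$$
which gives the result. ∎

## Appendix D. Gaussian and bootstrap approximation

*Proof of Theorem 3.* In this appendix, $c$ may depend on $(A,D,K,B,q)$, and $n$ is large. Condition on a hold-out set for which Theorem 1 holds, an event of probability at least $1-1/n$. Write $S=\hat S$, so that $\log(2|S|)\le c\log n$, and let $G_S=(G_j)_{j\in S}$. We may assume that $a_n\log^3n/\epsilon^3$ is smaller than any fixed constant, since (5) is otherwise trivial. In particular, $\epsilon\ge a_n^{1/3}$.

**Truncation.** For $j\in S$, put $e_j=\hat\Delta(j,0)-\mu_j$ and $Y_{ij}=\varphi_{ij}+e_j$. Then $\hat\mu_j-\mu_j=n^{-1}\sum_iY_{ij}$. Theorem 1 gives
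$$|e_j|\le Bn^{1/(3b)}+1\le\tau/2.$$
The variable $Y_{ij}$ is the projection of $X_{ij}-\mu_j$ onto $[e_j-\tau,e_j+\tau]$. Thus $|Y_{ij}|\le|X_{ij}-\mu_j|\wedge(3\tau/2)$, and $Y_{ij}=X_{ij}-\mu_j$ whenever $|X_{ij}-\mu_j|\le\tau/2$. Since $a_n=\tau^2/n=\tau^{2-q}$, the inequalities of Hölder and Markov give
$$\sqrt n\,|\mathbf EY_{1j}|\le c\sqrt{a_n},\qquad |\operatorname{cov}(Y_{1j},Y_{1k})-\operatorname{cov}(G_j,G_k)|\le c\,a_n, \tag{12}$$
$$\mathbf E|Y_{1j}|^3\le c\,\tau^{(3-q)\vee0}\le c\sqrt n\,a_n,\qquad \mathbf EY_{1j}^4\le c\,\tau^{4-q}=c\,na_n^2. \tag{13}$$

Let $\hat\Sigma$ be the sample covariance matrix of $Y_1,\dots,Y_n$. Apply Bernstein's inequality to the averages of $Y_{ij}$ and $Y_{ij}Y_{ik}$, and take a union bound over $j,k\in S$. With probability at least $1-1/n$, this gives
$$\max_{j,k\in S}|\hat\Sigma_{jk}-\operatorname{cov}(G_j,G_k)|\le c\,a_n\log n. \tag{14}$$

**Smoothing.** We use the smooth maximum as in [3]. Let $\beta=2\log(2|S|)/\epsilon$ and
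$$F(v)=\beta^{-1}\log\sum_{j\in S}2\cosh(\beta v_j),$$
so that $0\le F(v)-\|v\|_\infty\le\epsilon/2$. Note that $1\le\beta\le c\log n/\epsilon$ and $\beta^2a_n\le1$.

For $x\in\mathbb R$, choose a smooth $g:\mathbb R\to[0,1]$ that equals $1$ up to $x+\epsilon/2$, vanishes from $x+\epsilon$ onward, and has $|g^{(i)}|\le c\epsilon^{-i}$ for $i\le3$. Then $f=g\circ F$ satisfies
$$1\{\|v\|_\infty\le x\}\le f(v)\le1\{\|v\|_\infty\le x+\epsilon\}.$$
The $i$th derivative of $F$ in a direction $y$ is $\beta^{i-1}$ times the $i$th cumulant of a variable that equals $\pm y_j$ with probability proportional to $e^{\pm\beta v_j}$. With $w_j(v)=\cosh(\beta v_j)/\sum_k\cosh(\beta v_k)$, direct differentiation therefore gives
$$\sum_{j,k}|\partial_j\partial_kf(v)|\le c\beta^2,\qquad|\partial_y^3f(v)|\le c\beta^3\sum_jw_j(v)|y_j|^3,\qquad w_j(v+y)\le e^{2\beta\|y\|_\infty}w_j(v).$$

Let $T_n=n^{-1/2}\sum_i(Y_i-\mathbf EY_i)$. Replace the centered summands one at a time with independent Gaussian vectors $Z_i$ having the same covariance matrix. The Taylor terms of order at most two cancel. Each remainder is at most
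$$c\beta^3n^{-3/2}\max_j\mathbf E\big[e^{2\beta\|y\|_\infty/\sqrt n}|y_j|^3\big],\qquad y\in\{Y_i-\mathbf EY_i,\ Z_i\},$$
because the weights $w_j$ at the remaining partial sum are independent of $y$ and add up to one.

For the first choice of $y$, the exponent is at most $6\beta\sqrt{a_n}\le6$, and (13) applies. For the second, the expectation is at most $c$, by the Cauchy–Schwarz inequality, Gaussian concentration, and $\beta^2\log n/n\le c$. Since $n^{-1/2}\le a_n$, we obtain
$$|\mathbf Ef(T_n)-\mathbf Ef(Z_1)|\le c\beta^3a_n.$$
Given the data, $\mathcal M_n^*$ is the maximum norm of an $N(0,\hat\Sigma)$ vector. Lemma 5, (12) and (14) now imply
$$\rho_\epsilon(\|T_n\|_\infty,\|G_S\|_\infty)\vee\rho_\epsilon(\mathcal M_n^*|X,\|G_S\|_\infty)\le c\,a_n\log^3n/\epsilon^3.$$

**Returning to all coordinates.** By (4) and (12),
$$\big|\mathcal M_n-\|T_n\|_\infty\big|\le2n^{-3/2}+c\sqrt{a_n}\le\epsilon.$$
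Since $d(j,\hat\pi(j))\le n^{-4}$, Lemma 6 gives $\mathbf E\max_j|G_j-G_{\hat\pi(j)}|\le c\,n^{-4}\sqrt{\log n}$. Hence
$$\mathbf P(\|G\|_\infty-\|G_S\|_\infty>n^{-2})\le1/n. \tag{15}$$
Combining these bounds, integrating over the hold-out set in the case of $\mathcal M_n$, and replacing $\epsilon$ with $\epsilon/3$ proves (5).

Finally, if $\sigma\ge1/B$, then $\max_{j\in S}\sigma_j\ge1/(2B)$. Take $\epsilon=a_n^{1/4}\log^{1/2}n$. Lemma 4 and (15) give
$$\sup_x\mathbf P(x<\|G\|_\infty\le x+\epsilon)\le c\,\epsilon\log n.$$
Adding this to (5) bounds both Kolmogorov distances to $\|G\|_\infty$, which proves (6). ∎

**Lemma 4.** *Let $Z\in\mathbb R^k$ be centered Gaussian with $\max_j\operatorname{var}(Z_j)=1$. There is an absolute constant $c$ such that for all $x\in\mathbb R$ and $\epsilon\in(0,1)$,*
$$\mathbf P(x<\|Z\|_\infty\le x+\epsilon)\le c\,\epsilon\log(2k/\epsilon).$$

*Proof.* Suppose $\operatorname{var}(Z_1)=1$. If $x\le4\epsilon$, the probability is at most $\mathbf P(|Z_1|\le5\epsilon)\le5\epsilon$. Now let $x>4\epsilon$. By Lemma 7, the maximum over coordinates with standard deviation at least $1/2$ falls in $(x,x+\epsilon]$ with probability at most $c\epsilon\sqrt{\log(2k)}$.

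For the other coordinates, we may restrict attention to the event $|Z_1|\le5x/4$, which has probability at most $x\wedge1$. Condition on $Z_1$. The conditional means of these coordinates have absolute value at most $5x/8$. Let $v=\sqrt{2\log(2k/\epsilon)}$. The coordinates with conditional standard deviation at most $3x/(8v)$ all lie in $[-x,x]$, except with probability $\epsilon$. By Lemma 7, the maximum over the rest falls in $(x,x+\epsilon]$ with conditional probability at most $c\epsilon v^2/x$. Multiplying by $x\wedge1$ completes the proof. ∎

## Appendix E. Lower bounds

Let $\zeta$ have density $f(x)=\frac{q+1}2(1+|x|)^{-q-2}$. It has a finite $q$th moment and variance $2/(q(q-1))\le1$. Its standardized density is bounded by $3/2$. By Lemma 8, any vector whose entries are linear combinations of independent copies of $\zeta$ is $q$-regular and satisfies Assumption 1(ii) with $K=3$.

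*Proof of Theorem 4(a).* Let $X_{ij}=\mu_j+u\zeta_{ij}$, where $\mu$ is either $0$ or $2\omega$ times a standard basis vector. We have $f(x-a)/f(x)\le(1+|a|)^{q+2}$. So, under $\mu=0$, the $p$ likelihood ratios are independent, have mean one, and are bounded by $(1+2\omega/u)^{(q+2)n}$. Their average has variance at most $1/4$. The total variation distance between the null law and the uniform mixture of alternatives is therefore at most $1/4$. An estimate with error less than $\omega$ distinguishes the two, so its failure probability is at least $3/8$ under some member of the family. ∎

*Proof of Corollary 1.* In the first case, Assumption 1 holds with fixed constants. Also, $H(1)=1$ gives $\sigma\le2$, and so $q$-regularity gives the moment condition of Theorem 3 with $q\wedge4$ in place of $q$.

In the second case, choose $u$ so that $p=\lceil4(1+2\omega/u)^{(q+2)n}\rceil$ satisfies $p+1\le H(u)$. The laws in Theorem 4(a) have $N(\epsilon)=1$ for $\epsilon\ge u$, and $N(\epsilon)\le p+1\le H(\epsilon)$ for $\epsilon<u$. ∎

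*Proof of Theorem 4(b) and (c).* Consider a rooted tree of depth $n$ in which each node at depth $i-1$ has $B_i$ children. Attach independent centered variables, with variance at most one, to the non-root nodes. The coordinates of an observation are indexed by the leaves. The value at a leaf is the sum of the variables along its path, with weight $u_i$ at depth $i$. We will take $u_1\le\omega\wedge\frac14$ and $u_{i+1}\le u_i/2$. Each observation uses fresh node variables.

For (c), each node variable is a copy of $\zeta$. Call a node at depth $i$ *favorable* if its variable is at least $\omega/u_i$ in observation $i$, and non-negative in the other observations. This has probability
$$\theta_i=2^{-n}(1+\omega/u_i)^{-q-1}.$$

For (b), a variable at depth $i$ takes each of the values $\pm1$ with probability $1/4$, takes each of $\pm2\omega/u_i$ with probability $(u_i/(2\omega))^q/4$, and is zero otherwise. Its variance lies in $[1/2,1]$ and its $q$th absolute moment is one, so the resulting law is $q$-regular by Lemma 8. Call the node *favorable* if its variable equals $2\omega/u_i$ in observation $i$, and zero in the others. This has probability
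$$\theta_i\ge4^{-n}(u_i/(2\omega))^q.$$

In either case, let $B_i=\lceil\log(4n)/\theta_i\rceil$. Descend from the root, selecting a favorable child at each step. Each step fails with probability at most $1/(4n)$. So, with probability at least $3/4$, there is a leaf whose path consists of favorable nodes. At this leaf, all $n$ observations are at least $\omega$ in case (c), and all equal $2\omega$ in case (b).

Next, we choose the weights. The condition on $D$ implies $B_i=o(u_i^{-D})$ as $u_i\to0$. We may therefore select $u_1,\dots,u_n$ successively so that
$$1+B_1\cdots B_i\le(4u_i)^{-D}.$$
Put $u_{n+1}=0$. Two leaves with a common ancestor at depth $i$ are within distance $4u_{i+1}$. Hence, for $4u_{i+1}\le\epsilon<4u_i$,
$$N(\epsilon)\le1+B_1\cdots B_i\le\epsilon^{-D}.$$
Also, $N(\epsilon)=1$ for $\epsilon\ge4u_1$. Thus Assumption 1(i) holds with $A=1$, which proves (c).

To finish (b), append a coordinate that is identically $2\omega$. This changes neither $N$ nor $q$-regularity. Let the family consist of all permutations of the coordinates, and draw the permutation uniformly at random. Condition on the unpermuted data and on any randomness used by the estimator, and suppose that the favorable leaf exists. Exchanging its label with that of the constant coordinate leaves the observed data unchanged, but moves the mean vector by $2\omega$ in the maximum norm. So the error is at least $\omega$ for at least half of the permutations. The average failure probability is at least $3/8$. ∎

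## Appendix F. Background results

**Lemma 5** (Gaussian interpolation; see [3]). *Let $Z,Z'$ be centered Gaussian vectors with covariance matrices $\Sigma,\Sigma'$. If $f$ has bounded continuous derivatives up to order two, then*
$$|\mathbf Ef(Z)-\mathbf Ef(Z')|\le\tfrac12\max_{j,k}|\Sigma_{jk}-\Sigma_{jk}'|\ \sup_v\sum_{j,k}|\partial_j\partial_kf(v)|.$$

**Lemma 6** (Gaussian processes). *Let $(G_j)_{j\in S}$ be a finite centered Gaussian process with canonical pseudometric $d$ and covering numbers $N$. There is an absolute constant $c$ for which the following statements hold.*

*(i) (Majorizing measures [20].) There are sets $S_i\subset S$ with $|S_0|=1$ and $|S_i|\le2^{2^i}$ such that*
$$\max_j\sum_{i\ge0}2^{i/2}d(j,S_i)\le c\,\mathbf E\max_jG_j.$$

*(ii) (Dudley's bound [21, Corollary 2.2.8].) For $u>0$,*
$$\mathbf E\max_{d(j,k)\le u}|G_j-G_k|\le c\int_0^u\sqrt{\log N(v/2)}\,dv.$$

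**Lemma 7** (Nazarov's inequality [5]). *Let $Z\in\mathbb R^k$ be Gaussian with arbitrary mean, and with all variances at least $v^2>0$. Then, for all $x\in\mathbb R$ and $\epsilon>0$,*
$$\mathbf P(x<\|Z\|_\infty\le x+\epsilon)\le(\epsilon/v)\big(\sqrt{2\log(2k)}+2\big).$$

**Lemma 8** (Sums of independent variables). *Let $\zeta_1,\dots,\zeta_k$ be independent with mean zero and variance one, and let $\sum_ia_i^2=1$.*

*(i) ([19, Theorem 1.2].) If each $\zeta_i$ has a density bounded by $K_0$, then $\sum_ia_i\zeta_i$ has a density bounded by $\sqrt2K_0$.*

*(ii) (Rosenthal's inequality.) For $q\ge2$, we have $\|\sum_ia_i\zeta_i\|_{L^q}\le c_q\max_i\|\zeta_i\|_{L^q}$, where $c_q$ depends only on $q$.*

## References

[1] I. Aden-Ali, Y. Cherapanamjeri, M. M. Høgsgaard, K. G. Larsen, and N. Zhivotovskiy. Phase transitions in heavy-tailed mean estimation under $\ell_p$ norms. arXiv:2611.20176, 2026.

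[2] D. Bartl and S. Mendelson. Uniform mean estimation via generic chaining. arXiv:2502.15116, 2025.

[3] V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, 41:2786–2819, 2013.

[4] V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximation of suprema of empirical processes. *Ann. Statist.*, 42:1564–1597, 2014.

[5] V. Chernozhukov, D. Chetverikov, and K. Kato. Detailed proof of Nazarov's inequality. arXiv:1711.10696, 2017.

[6] V. Chernozhukov, D. Chetverikov, K. Kato, and Y. Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026.

[7] J. Depersin and G. Lecué. Optimal robust mean and location estimation via convex programs with respect to any pseudo-norms. arXiv:2102.00995, 2021.

[8] J. Fan, Z. Lou, and M. Yu. Robust high-dimensional tuning free multiple testing. *Ann. Statist.*, 51:2093–2115, 2023.

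[9] N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM J. Comput.*, 25:235–251, 1996.

[10] A. M. Garsia, E. Rodemich, and H. Rumsey. A real variable lemma and the continuity of paths of some Gaussian processes. *Indiana Univ. Math. J.*, 20:565–578, 1970.

[11] A. B. Kock and D. Preinerstorfer. High-dimensional Gaussian and bootstrap approximations for robust means. arXiv:2504.08435, 2025.

[12] M. Liu and M. E. Lopes. Robust max statistics for high-dimensional inference. arXiv:2409.16683, 2024.

[13] M. E. Lopes, Z. Lin, and H.-G. Müller. Bootstrapping max statistics in high dimensions: Near-parametric rates under weak variance decay and application to functional and multinomial data. *Ann. Statist.*, 48:1214–1229, 2020.

[14] M. E. Lopes and R. Masini. High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923, 2026.

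[15] Z. Lou and W. B. Wu. Simultaneous inference for high dimensional mean vectors. arXiv:1704.04806, 2017.

[16] G. Lugosi and S. Mendelson. Near-optimal mean estimators with respect to general norms. *Probab. Theory Related Fields*, 175:957–973, 2019.

[17] S. Mendelson and J. Zinn. Modified empirical CLT's under only pre-Gaussian conditions. arXiv:math/0612703, 2006.

[18] L. Resende. Robust high-dimensional Gaussian and bootstrap approximations for trimmed sample means. arXiv:2410.22085, 2024.

[19] M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*, 2015(19):9594–9617, 2015.

[20] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[21] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
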